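\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gd}{\mathcal{G}_d}
\newcommand{\eps}{\varepsilon}
\newcommand{\hf}{\hat f}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}~~}

\title{Tight Error Bounds for Additive Parameters of Bounded-Degree Undirected Graphs in the Highly Robust One-Round Shuffle Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Imola, Murakami, and Chaudhuri showed that a shuffler improves one-round private counting of triangles and 4-cycles. They left other subgraphs and node privacy open, and their error bounds came without lower bounds.

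In this paper, we determine the optimal error, up to a constant factor, for every graph parameter that is additive over connected components and at most linear in the number $n$ of users. We consider undirected graphs of constant maximum degree, a constant privacy budget $\eps$, and $0<\delta\le c/n$. Privacy must hold whenever a $\gamma$ fraction of the users take part. The constants $c$ and $\gamma$ are sufficiently small, depending on the parameter. The optimal mean squared error is then $\Theta(n^\theta)$, where $\theta$ is given by explicit linear programs. For example, $\theta=1$ for triangles and 4-cycles, and $\theta=3/2$ for 5-cycles and 6-cycles. For longer cycles, the number of components, and the matching number, $\theta=2$, so collecting data improves the error by at most a constant factor. The same rates hold for edge privacy and for node privacy restricted to graphs that obey the degree bound. Our main technique is a lower bound for arbitrary protocols that handles the fact that both endpoints know each edge.
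\end{abstract}

\section{Introduction}
Many statistics of a social graph are sums of contributions from its connected components. Examples include counts of connected subgraphs, the sum of the local clustering coefficients, the number of components, and the size of a maximum matching or cut. We call them \emph{additive parameters}. Their exact values can disclose friendships, so we would like to estimate them under DP (Differential Privacy) \cite{DMNS} and without a trusted server.

Imola, Murakami, and Chaudhuri \cite{IMC} proposed to do this in \textbf{one round} with a shuffler. In their wedge shuffling technique, users anonymously report whether they are common friends of sampled pairs. When the maximum degree is treated as a constant, their bound on the MSE (Mean Squared Error) is between $O(n^2)$ and $O(n^3)$ for triangles and is $O(n^3)$ for 4-cycles. They named other subgraphs, algorithms for node DP, and lower bounds for node DP as future work.

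A graph of constant degree has only $O(n)$ copies of any connected subgraph, so the estimate $0$ already has MSE $O(n^2)$. This raises a basic question. Which statistics of a sparse graph can one round of shuffling estimate at all, and how accurately?

In this work, we answer it for all additive parameters. We study protocols that are \emph{robust} \cite{BCJM}, meaning that they remain private when only a $\gamma$ fraction of the users send messages. Wedge shuffling can be made robust for any constant $\gamma$. Without such a requirement, a shuffler can emulate a trusted server \cite{BEGI}.

The main challenge is the lower bound. Each edge appears in two neighbor lists, so the inputs of different users are dependent. Two friends can send reports that cancel in the aggregate, and either can correct an error made by the other. Arguments that divide the data among independent parties therefore do not apply directly. We resolve this with an identity for likelihood ratios that rewrites one user's report in terms of entire stars, including the reports of their leaves. Entire stars are valid graphs, and we can hide them among independent \emph{decoy stars}.

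\head{Our Contributions.}Let the degree bound $d$ and the budget $\eps$ be constants.
\begin{itemize}
\item We assign an exponent $\theta(f)\in\{0\}\cup[1,2]$ to each additive parameter $f$. For every constant $\gamma$, we give a robust one-round protocol with MSE $O(n^{\theta(f)})$. It provides edge DP on all graphs and node DP on graphs of maximum degree at most $d$. For triangles and 4-cycles, the MSE is $O(n)$ with $O(\log(1/\delta))$ expected messages per user.
\item We prove the matching bound $\Omega(n^{\theta(f)})$ for all one-round protocols, with no limit on messages or computation. It assumes $\delta\le c/n$ and $\gamma\le1/(2k^2)$, where $k$ is the size of a subgraph that determines $\theta(f)$.
\item It follows that, in this setting, an additive parameter can be estimated with MSE $o(n^2)$ only if it is a finite linear combination of counts of subgraphs of diameter at most four.
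\item For many parameters, we extend the lower bound to every constant $\gamma<1$. These include counts of triangles and 4-cycles, the number of components, and the matching number.
\end{itemize}
Our results are asymptotic in $n$, and we do not optimize the dependence on $d$. All proofs are in Appendices~\ref{app:exp}--\ref{app:lower}.

\section{Related Work}
\head{Non-private Subgraph Counting.}Sketches that count subgraphs using random roots of unity are due to Manjunath \emph{et al.} \cite{MMPS} and Kane \emph{et al.} \cite{KMSS}. Kallaugher \emph{et al.} \cite{KKP} show that the fractional vertex cover number governs the size of linear sketches for counting in bounded-degree graphs. Beame \emph{et al.} \cite{BKS} choose hash ranges by a fractional cover to evaluate joins in one round. Our algorithm combines these ideas. Their lower bounds concern space or communication, both of which are unlimited here.

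\head{Private Subgraph Counting.}The closest work is \cite{IMC}. In the one-round local model, Eden \emph{et al.} \cite{ELRS} prove that triangle counting on general graphs needs additive error $\Omega(n^2)$. Their proof reuses reports with different completions of the graph, an idea that also underlies our Theorem~\ref{thm:anygamma}. Chen and Peng \cite{CP} count any connected $k$-vertex subgraph $F$ in the local model with the nearly optimal error $\tilde O(\sqrt n\,d^{k-2})$, using $|E(F)|+2$ rounds. Raskhodnikova \emph{et al.} \cite{RSWZ} give tight one-round bounds for local node DP on general graphs. Sadia and Roy Chowdhury \cite{SR} count triangles and 4-cycles by secure computation among servers. None of these works determines the optimal error in the shuffle model.

\head{Shuffle Model.}The model was formalized in \cite{CSUZZ,EFMRTT}. Balcer \emph{et al.} \cite{BCJM} define robustness, and they and Cheu and Ullman \cite{CU} derive lower bounds for it from pan-privacy. In their problems, each record belongs to a single user. Bitansky \emph{et al.} \cite{BEGI} show that, without robustness, any function can be computed with statistical security in one round of shuffling. Our noise distribution adapts the correlated noise of Ghazi \emph{et al.} \cite{GKMP}.

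\section{Preliminaries}
\subsection{Notation}
Fix $d\ge2$, and let $\Gd$ be the class of simple undirected graphs of maximum degree at most $d$. The input is a graph $G$ whose nodes are $n$ users. A \emph{pattern} is a connected graph $F\in\Gd$ with at least one edge. We write $f^F(G)$ for the number of subgraphs of $G$ isomorphic to $F$. For a vertex $x$ of $F$, let $N(x)$ be its set of neighbors, and let $N[x]=N(x)\cup\{x\}$. We regard a single edge as a star.

An \emph{additive parameter} is an isomorphism-invariant function $f:\Gd\to\mathbb R$ with $f(G\sqcup G')=f(G)+f(G')$ and $|f(G)|=O(|V(G)|)$. Asymptotic notation may hide dependence on $d$, $f$, $F$, $\eps$, and $\gamma$, but not on $n$ or $\delta$.

\subsection{Differential Privacy}
A randomized algorithm $\mathcal M$ provides \emph{$(\eps,\delta)$-DP} if
\[
\Pr[\mathcal M(G)\in S]\le e^\eps\Pr[\mathcal M(G')\in S]+\delta
\]
for all neighboring $G,G'$ and all events $S$. In \emph{edge DP}, neighbors differ in one edge. In \emph{node DP}, they differ only in edges incident to one node. We add ``on $\Gd$'' when both graphs must belong to $\Gd$. Edge DP on $\Gd$ is the weakest of these notions. By group privacy, graphs that are $r$ steps apart satisfy the inequality with parameters $(r\eps,re^{r\eps}\delta)$.

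\subsection{Shuffle Model}
A one-round protocol has a public random string $\omega$. A user $v$ with neighbor list $s$ sends a finite multiset $M_v(s)$ of messages from a countable set. It may depend on $\omega$, on her identity, and on her independent private coins. The data collector sees $\omega$ and the union of the multisets, which we write as a sum, and outputs an estimate $\hf$.

\begin{definition}[Robustness, after \cite{BCJM}]\label{def:robust}
A protocol provides \emph{$(\eps,\delta,\gamma)$-robust} edge (or node) DP if, for every set $H$ of at least $\gamma n$ users, the pair $(\omega,\sum_{v\in H}M_v)$ provides $(\eps,\delta)$-edge (or node) DP as a function of $G$.
\end{definition}

The definition protects an edge even if one of its endpoints has dropped out, and our main lower bound uses this. Wedge shuffling satisfies the edge version after its local privacy budget is lowered by $\log(1/\gamma)+O(1)$. This does not change the order of its error bounds.

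\subsection{Utility Metrics}
The MSE of a protocol is the maximum of $\E[(\hf-f(G))^2]$ over $n$-node graphs $G\in\Gd$. As in \cite{BCJM}, it is measured when all users take part. Estimators may be biased.

\section{The Exponent of a Graph Parameter}\label{sec:exp}
\subsection{Our Technical Motivation}
A user knows the star formed by her own edges. To detect a copy of $F$, the data collector needs the stars at the vertices of a vertex cover $C$ of $F$, and must match the identities in them.

Suppose that identities in the role of vertex $y$ are hashed into $n^{w_y}$ buckets. About $n$ stars are reported for each $x\in C$. To keep their collisions rare, we need $\sum_{y\in N[x]}w_y\ge1$. However, each of the $n^{\sum_yw_y}$ combinations of buckets contributes privacy noise. We will show that no protocol improves on the best solution of this trade-off.

\subsection{Definition and Examples}
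For a vertex cover $C$ of $F$, let
\begin{align}
\tau(C)&=\min\Big\{\sum_{y\in V(F)}w_y:\ w\ge0,\ \sum_{y\in N[x]}w_y\ge1\text{ for all }x\in C\Big\}\label{eq:primal}\\
&=\max\Big\{\sum_{x\in C}\eta_x:\ \eta\ge0,\ \sum_{x\in C\cap N[y]}\eta_x\le1\text{ for all }y\in V(F)\Big\}.\label{eq:dual}
\end{align}
The two values agree by linear programming duality. For an additive parameter $f$, let
\[
c_F(f)=\sum_{E'\subseteq E(F)}(-1)^{|E(F)\setminus E'|}f\big((V(F),E')\big).
\]

\begin{definition}
Let $\theta(F)=0$ if $F$ is a star, and $\theta(F)=\min\{2,\min_C\tau(C)\}$ otherwise. Let $\theta(f)$ be the largest $\theta(F)$ over patterns with $c_F(f)\ne0$, or $0$ if there are none.
\end{definition}

The next proposition shows that this maximum exists. Note that $\theta(f^F)=\theta(F)$.

\begin{proposition}\label{prop:mobius}
Every additive parameter satisfies $f(G)=nf(K_1)+\sum_Fc_F(f)f^F(G)$ on $\Gd$. Every pattern with $\theta(F)<2$ has diameter at most four, so there are finitely many of them.
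\end{proposition}

We call two edges \emph{far} if each endpoint of one is at distance at least three from each endpoint of the other.

\begin{proposition}\label{prop:examples}
The following hold for patterns in $\Gd$.
\begin{enumerate}
\item If $F$ is not a star and some $N[y]$ is a vertex cover, then $\theta(F)=1$. This includes cliques on at least three vertices, 4-cycles, 3-hop and 4-hop paths, and triangles sharing an edge. The sum of the local clustering coefficients also has exponent $1$.
\item The 5-cycle and the 6-cycle have exponent $3/2$. Two vertices joined by $r\ge2$ internally disjoint 3-hop paths have exponent $2-1/r$.
\item The 7-cycle and all patterns with two far edges have exponent $2$.
\item For the number of components, the matching number, the independence number, and the maximum cut, $c_F(f)\neq0$ for some $F$ with two far edges.
\end{enumerate}
\end{proposition}

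\section{Estimation Based on Star Shuffling}\label{sec:upper}
\subsection{Overview}
Users report hashed stars, each multiplied by a random phase. The phases cancel when the stars fit together into a copy of $F$, and have mean zero otherwise. Every user also sends a share of dummy messages. Most of these come in groups whose phases sum to zero, so the error does not depend on $\delta$.

\subsection{Star Shuffling}
\head{Algorithm.}Let $F$ be a non-star pattern with $k$ vertices. Choose a vertex cover $C$ and an optimal solution $w$ of \eqref{eq:primal}. Put $B_y=\lceil n^{w_y}\rceil$ and $C_y=C\cap N[y]$, which is nonempty. Let $\Delta=2(2d+1)d^{k-1}$, $\eps_0=\eps/(4\Delta)$, and $\delta_0=\delta/(\Delta e^\eps)$. By a Chernoff bound, we can choose $\lambda=O(\log(2/\delta))$ with $\Pr[\mathrm{Poi}(\lambda)<e^{-\eps_0}\lambda]\le\delta_0$. Let $\mathrm{NB}(r)$ be the negative binomial distribution with generating function $((1-e^{-\eps_0})/(1-e^{-\eps_0}z))^r$.

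\begin{enumerate}
\item \emph{Public randomness.} Independently, each user $v$ receives a uniform color $y\in V(F)$, a uniform bucket $g(v)\in[B_y]$, and phases $(\zeta_x(v))_{x\in C_y}$. The phases are uniform in $\{\pm1,\pm i\}$ subject to having product $1$.
\item \emph{Real messages.} For $x\in C$, an \emph{$x$-record} is a tuple $p=(p_y)_{y\in N[x]}$ of users in which $p_y$ has color $y$ and $p_x$ is adjacent to the others. For each record, user $p_x$ sends a message consisting of the \emph{cell} $(x,(g(p_y))_{y\in N[x]})$ and the phase $\prod_{y\in N[x]}\zeta_x(p_y)$. Users of degree above $d$ skip this step.
\item \emph{Dummy messages.} For each cell and phase, each user sends $\mathrm{NB}(1/(\gamma n))$ copies of that message. For each cell, she also sends $\mathrm{Poi}(\lambda/(\gamma n))$ groups consisting of all four phases. All these draws are independent.
\item \emph{Estimate.} Let $T_x[\cdot]$ be the sum of the phases received in a cell. The data collector outputs
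\[
\hf=\frac{k^k}{|\mathrm{Aut}(F)|}\operatorname{Re}Z,\qquad Z=\sum_{b\in\prod_y[B_y]}\ \prod_{x\in C}T_x[b_{N[x]}].
\]
\end{enumerate}
If $F$ is a star, we use a single cell. A user of degree $j\le d$ sends $\binom j{k-1}$ real messages of phase $1$, and step 3 is unchanged. The estimate is the real part of the sum of the phases, halved when $k=2$.

\head{Theoretical Properties.}We first state the privacy guarantee.

\begin{theorem}\label{thm:privacy}
For all $\eps>0$, $\delta\in(0,1)$, and $\gamma\in(0,1]$, star shuffling provides $(\eps,\delta,\gamma)$-robust edge DP on all graphs and $(\eps,\delta,\gamma)$-robust node DP on $\Gd$.
\end{theorem}

Next, we bound the error.

\begin{theorem}\label{thm:variance}
On $\Gd$, the estimate is unbiased for $f^F$. Its MSE is $O(n^{\tau(C)})$, or $O(1)$ if $F$ is a star.
\end{theorem}

If $\theta(f)<2$, the sum in Proposition~\ref{prop:mobius} is finite. We then divide the privacy budget among its terms and run one instance for each, with tagged messages. If $\theta(f)=2$, we output $0$. This gives the following.

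\begin{corollary}\label{cor:upper}
Every additive parameter $f$ has a one-round protocol with the privacy guarantees of Theorem~\ref{thm:privacy} and MSE $O(n^{\theta(f)})$.
\end{corollary}

For cycles of length at most six, the solutions in Appendix~\ref{app:exp} use $O(n)$ cells. Each user then sends $O(\log(2/\delta))$ messages of $O(\log n)$ bits in expectation.

\section{Lower Bounds Based on Decoy Stars}\label{sec:lower}
\subsection{Overview}
An accurate protocol must react when a copy of $F$ is planted on random isolated users. We bound this reaction in three steps.

\head{Noise Sources.}Any $\gamma n$ isolated users send enough noise to hide the list of one more user. With several such groups, planting a graph amounts to multiplying by bounded likelihood ratios of independent variables.

\head{Completing the Stars.}We take the alternating sum over the edge subsets of $F$ and expand it. Every resulting term has a special factor at each vertex of some vertex cover. That factor either depends on the private coins of one user or describes the insertion of an entire star.

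\head{Decoy Stars.}We add $\Theta(n)$ random stars to the graph. They weaken the factors of the second kind, while those of the first kind are already weak. A generalized H\"older inequality combines these gains according to \eqref{eq:dual}.

\subsection{Lower Bounds}
\begin{theorem}\label{thm:lower}
Let $f$ be an additive parameter, and let $F$ be a non-star pattern with $k$ vertices and $c_F(f)\ne0$. Fix $\eps>0$ and $0<\gamma\le1/(2k^2)$. There is $c>0$ such that every one-round protocol providing $(\eps,c/n,\gamma)$-robust edge DP on $\Gd$ has MSE $\Omega(n^{\theta(F)})$ for $f$.
\end{theorem}

Two cases need only one noise source, and hence only a small fraction of dropouts.

\begin{theorem}\label{thm:anygamma}
Fix an additive parameter $f$, $\eps>0$, and $0<\gamma<1$. There is $c>0$ such that every one-round protocol providing $(\eps,c/n,\gamma)$-robust edge DP on $\Gd$ has
\begin{enumerate}
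\item MSE $\Omega(n)$ if $\theta(f)>0$;
\item MSE $\Omega(n^2)$ if $c_F(f)\ne0$ for a pattern $F$ with two far edges.
\end{enumerate}
\end{theorem}

\subsection{Summary}
Corollary~\ref{cor:upper} and Theorem~\ref{thm:lower} together give our main result.

\begin{theorem}\label{thm:main}
Let $f$ be an additive parameter with $\theta(f)>0$, and suppose that a $k$-vertex pattern attains $\theta(f)$. Fix $\eps>0$ and $0<\gamma\le1/(2k^2)$. There is $c>0$ such that, for $0<\delta\le c/n$, the optimal MSE of one-round $(\eps,\delta,\gamma)$-robust protocols is
\[
\Theta\big(n^{\theta(f)}\big).
\]
This holds for edge DP on all graphs, for edge DP on $\Gd$, and for node DP on $\Gd$. If $\theta(f)=0$, the optimal MSE is $O(1)$.
\end{theorem}

Table~\ref{tab} lists some consequences.

\begin{table}[t]
\centering
\caption{MSE in one round for constant $d$ and $\eps$, and $0<\delta\le c/n$. The last column gives the constants $\gamma$ for which the lower bound is proved; $k$ is the length of the cycle.}\label{tab}
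\smallskip
\begin{tabular}{|l|c|c|c|}\hline
Parameter & Bound in \cite{IMC} & Optimal MSE & Range of $\gamma$\\\hline
Triangles & $O(n^2)$ to $O(n^3)$ & $\Theta(n)$ & $\gamma<1$\\
4-cycles & $O(n^3)$ & $\Theta(n)$ & $\gamma<1$\\
Larger cliques, 3-hop and 4-hop paths & -- & $\Theta(n)$ & $\gamma<1$\\
5-cycles, 6-cycles & -- & $\Theta(n^{3/2})$ & $\gamma\le1/(2k^2)$\\
7-cycles & -- & $\Theta(n^2)$ & $\gamma\le1/(2k^2)$\\
Longer cycles and paths & -- & $\Theta(n^2)$ & $\gamma<1$\\
Components, matching, maximum cut & -- & $\Theta(n^2)$ & $\gamma<1$\\\hline
\end{tabular}
\end{table}

\head{Comparison with the Central and Local Models.}On $\Gd$, every parameter in Table~\ref{tab} has constant sensitivity, so its MSE is $O(1)$ in the central model. The interactive local protocol of \cite{CP} counts every pattern with additive error $\tilde O(\sqrt n)$. In the setting of Theorem~\ref{thm:main}, one round of shuffling achieves a root MSE of this order or better exactly when $\theta(F)\le1$.

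\section{Conclusion}
We determined the order of the optimal one-round error for additive parameters of bounded-degree undirected graphs, when privacy must withstand the dropout of all but a small constant fraction of the users. Shuffling hashed stars is optimal whenever nontrivial estimation is possible. In this setting, the result answers the questions of \cite{IMC} about other subgraphs, and about node DP in networks that enforce a degree bound.

Three questions remain open. We do not know whether the exponents of patterns such as the 5-cycle persist for $\gamma$ close to $1$. We have not determined the rates for growing $d$. Finally, our lower bounds apply to node DP on all graphs, but our algorithm does not provide that guarantee.

\appendix
\section{Proofs of Statements in Section~\ref{sec:exp}}\label{app:exp}
\subsection{Proof of Proposition~\ref{prop:mobius}}
Apply M\"obius inversion to $E'\mapsto f((V(G),E'))$ on the subsets of $E(G)$. The coefficient of the empty set is $nf(K_1)$. Suppose that an edge set splits into two nonempty vertex-disjoint parts. On its subsets, the function is a sum of a function of each part, so its coefficient is zero. A connected edge set isomorphic to $F$ has coefficient $c_F(f)$, because the remaining isolated nodes add a constant. This proves the formula.

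If $\tau(C)<2$, the sets $N[x]$ with $x\in C$ intersect pairwise. So any two vertices of $C$ are within distance two, and every vertex is within distance one of $C$. \qed

\subsection{Proof of Proposition~\ref{prop:examples}}
(1) We always have $\tau(C)\ge1$, and $C=N[y]$ with $w_y=1$ attains this. The local clustering coefficient of $y$ does not depend on edges that miss $N[y]$. Hence it contributes to $c_F$ only if $N[y]$ is a vertex cover of $F$. The coefficient of the triangle is $3$.

(2) The value $\tau(C)$ is monotone in $C$. Up to symmetry, the only minimal cover of the 5-cycle is $\{1,2,4\}$. For it, $w_1=w_3=w_5=1/2$ and $\eta\equiv1/2$ are feasible.

Now consider the paths $p\,a_j\,b_j\,q$ for $j\in[r]$. If $p,q\in C$, then $N[p]$ and $N[q]$ are disjoint. If $p,q\notin C$, then $a_1,b_2\in C$, and $N[a_1]$ and $N[b_2]$ are disjoint. In both cases $\tau(C)\ge2$. Otherwise, by symmetry, $C$ contains the cover $\{q,a_1,\dots,a_r\}$. For this cover, $w_p=\eta_q=1-1/r$ and $w_{b_j}=\eta_{a_j}=1/r$ are feasible with value $2-1/r$. The 6-cycle is the case $r=2$.

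(3) It suffices to find two vertices of $C$ at distance at least three. Two far edges provide them. In the 7-cycle, the pairs at distance three form another 7-cycle, so any four vertices contain such a pair. Every cover has at least four vertices.

(4) On subsets $E'$ of the edge set $E$ of an 8-cycle, the number of components is $8-|E'|+\mathbf 1[E'=E]$. On a 9-cycle, the maximum cut is $|E'|-\mathbf 1[E'=E]$. The coefficients are therefore $1$ and $-1$. By Proposition~\ref{prop:mobius}, the coefficient of the 5-hop path is the second difference of $f$ on paths with five, four, and three edges. It equals $1$ for the matching number and $-1$ for the independence number. All three patterns have two far edges. \qed

\section{Proofs of Statements in Section~\ref{sec:upper}}
\subsection{Proof of Theorem~\ref{thm:privacy}}
Fix $\omega$ and $H$. The view is the vector of message counts. In each cell, the dummy counts of the four phases are distributed as $\Gamma+P\mathbf 1$ plus further independent noise, which is post-processing. Here $\Gamma$ has four independent geometric coordinates of ratio $e^{-\eps_0}$, and $P\sim\mathrm{Poi}(\lambda)$.

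Let $u$ be a coordinate vector. Shifting a geometric variable up by one multiplies each probability by at most $e^{\eps_0}$. Thus $\Pr[\Gamma+P\mathbf1+u\in S]\le e^{\eps_0}\Pr[\Gamma+P\mathbf1\in S]$. Conversely, $\Pr[P=j]/\Pr[P+1=j]=\lambda/j$, so
\[
\Pr[\Gamma+P\mathbf1\in S]\le e^{\eps_0}\Pr[\Gamma+(P+1)\mathbf1\in S]+\delta_0\le e^{4\eps_0}\Pr[\Gamma+P\mathbf1+u\in S]+\delta_0.
\]
A user sends at most $d^{k-1}$ real messages. Under either neighbor relation, at most $2d+1$ lists change. So the real counts change by at most $\Delta$ in $\ell_1$ norm, and group privacy gives $(\eps,\delta)$-DP. \qed

\subsection{Proof of Theorem~\ref{thm:variance}}
The noise in the cells is independent, with mean zero and second absolute moment $\nu=O(1)$. This proves the claim for stars. For other patterns, fix the colors, and let $X$ be the number of color-preserving embeddings of $F$ in $G$.

For a user $v$ of color $y$ and exponents $a_x\in\{-1,0,1\}$, the mean of $\prod_{x\in C_y}\zeta_x(v)^{a_x}$ is $1$ if all $a_x$ are equal, and $0$ otherwise. Hence a choice of one $x$-record for each $x\in C$ contributes to $\E Z$ only if the records agree in every color. Since $C$ is a vertex cover, these choices are the embeddings, and $\E Z=X$.

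Now expand $\E[Z\bar Z]$, with bucket indices $b$ and $b'$. A term consists of a set $D\subseteq C$ of tables that contribute noise to both factors, and of records $p^x,q^x$ for each $x\in C\setminus D$. Each $x\in D$ contributes $\nu$ and forces $b_{N[x]}=b'_{N[x]}$. The mean of the phases vanishes unless each color $y$ is of one of two kinds.
\begin{itemize}
\item \emph{Split:} $C_y\cap D=\emptyset$, and there are users $v\ne v'$ with $p^x_y=v$ and $q^x_y=v'$ for all $x\in C_y$. Summing the hash probabilities over $b_y,b'_y$ gives weight $1$.
\item \emph{Tied:} $p^x_y=q^x_y$ for all $x\in C_y\setminus D$. If $u_y\ge0$ distinct users occur, the weight is $B_y^{1-u_y}$.
\end{itemize}
If all colors are split, then $D=\emptyset$ and the term is a pair of embeddings. These terms total at most $X^2$.

Consider any other term. Join $x,x'\in C\setminus D$ when their records share a user, and call the connected components \emph{clusters}. Each cluster contains an $x$ with a tied color in $N[x]$. Otherwise, the cluster would contain every $x'\in C$ whose closed neighborhood meets that of a member. As $F$ is connected, it would equal $C$, and all colors would be split.

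For such an $x$, the users in $p^x$ and $q^x$ form a connected set in $G$. Connectivity spreads through the cluster: across a shared color, whether split or tied, both records of the next member meet those of the previous one. So a cluster can be realized in $O(n)$ ways, and there are $O(n^r)$ terms with $r$ clusters.

Let $r_y$ be the number of clusters that meet $C_y$. Then $r_y=1$ for a split color and $r_y\le u_y$ for a tied color. By \eqref{eq:primal}, $\sum_yw_yr_y\ge r$. The term therefore has weight
\[
O\Big(\prod_yB_y^{1-r_y}\Big)=O\big(n^{\tau(C)-r}\big).
\]
Hence $\E|Z-X|^2=O(n^{\tau(C)})$.

Finally, over the random colors, $\E X=k^{-k}|\mathrm{Aut}(F)|f^F(G)$. Only $O(n)$ pairs of embeddings overlap, so $X$ has variance $O(n)$, which is $O(n^{\tau(C)})$. \qed

\section{Proofs of Statements in Section~\ref{sec:lower}}\label{app:lower}
Let $\sigma^2$ denote the MSE, and let $\delta=c/n$. By clipping, we may assume $|\hf|=O(n)$.

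\subsection{Proof of Theorem~\ref{thm:lower}}
We can estimate the star terms in Proposition~\ref{prop:mobius} with MSE $O(1)$ by Corollary~\ref{cor:upper}, at the cost of doubling $\eps$ and $\delta$. After subtracting these terms and $nf(K_1)$, and rescaling, we may assume that $f$ vanishes on stars and isolated nodes, and that $c_F(f)=1$. Write $E=E(F)$.

\head{Step 1: Noise Sources.}Reserve disjoint sets of $\lceil\gamma n\rceil$ users, called \emph{sources}, who are always isolated. There is a source named $x$ for each vertex of $F$. There are two more, named $(x,y)$ and $(x,y)'$, for each ordered pair of adjacent vertices. As $k+4|E|\le2k^2-k$, there remain $\Omega(n)$ users. Let $W_\alpha$ be the sum of the messages of source $\alpha$.

Let $v$ be a remaining user, and let $s$ be a list of at most $d$ other remaining users. Let $P_s$ be the law of $W_\alpha+M_v(s)$ given $\omega$. Put $R=e^{d\eps}$ and
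\[
\rho_\alpha^{v,s}=\frac{\min\{P_s,RP_\emptyset\}}{P_\emptyset}\in[0,R],\qquad
\kappa_\alpha^{v,s}=\frac{\min\{P_s,RP_\emptyset\}}{P_s}\in[0,1],
\]
where $0/0=1$. Apply Definition~\ref{def:robust} to the source together with $v$, and compare the empty graph with the star joining $v$ to $s$. Group privacy gives the second of the relations
\begin{equation}\label{eq:tilt}
\rho_\alpha^{v,s}P_\emptyset=\kappa_\alpha^{v,s}P_s,\qquad \E_\omega\E_{P_s}[1-\kappa_\alpha^{v,s}]=O(\delta).
\end{equation}
We also need versions that depend on $\omega$ and $W_\alpha$ alone:
\[
\bar\rho_\alpha(v,s)=\E[\rho_\alpha^{v,s}(W_\alpha+M_v(\emptyset))\mid\omega,W_\alpha],\quad
\bar\kappa_\alpha(v,s)=\E[\kappa_\alpha^{v,s}(W_\alpha+M_v(s))\mid\omega,W_\alpha].
\]

\head{Step 2: The Random Graph.}From the remaining users, form disjoint classes $V_x$ of equal size, one for each $x\in V(F)$. A \emph{placement} is an element $\ell\in\prod_xV_x$. For $E'\subseteq E$, let $\ell(E')=\{\ell_x\ell_y:xy\in E'\}$.

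Order each class uniformly and independently. Users in the same position form a placement. Divide the positions into \emph{batches} of size $m=\Theta(n)$: a signal batch, a test batch, and a decoy batch for each pair $(x,S)$ with $\emptyset\ne S\subseteq N(x)$. Each placement in decoy batch $(x,S)$ carries the star $\{xy:y\in S\}$ with probability $1/2$, independently. Test users and unused users are isolated. The \emph{test box} $\mathcal T$ is the set of all $m^k$ placements made of test users.

In the graph $G_j$, each signal placement carries an independent random set $E'\subseteq E$. This set is uniform subject to $|E\setminus E'|$ being even for the first $j$ placements and odd for the rest. Then $\E f(G_m)-\E f(G_0)=2^{1-|E|}m$. So for some $j$, the mean estimates on $G_j$ and $G_{j-1}$ differ by at least $2^{1-|E|}-2\sigma/m$.

Let $G^*$ be $G_j$ with the $j$-th signal placement left empty. By symmetry, its joint law with that placement equals its joint law with a uniform $\ell\in\mathcal T$. Therefore
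\begin{equation}\label{eq:signal}
\sum_{E'\subseteq E}(-1)^{|E\setminus E'|}\,\E\big[\hf(G^*\cup\ell(E'))-f(G^*)\big]\ge1-2^{|E|}\sigma/m.
\end{equation}
Subtracting $f(G^*)$ does not change the sum, because the signs add to zero.

From now on, run the protocol on $G^*$ and put $h=\hf-f(G^*)$. We have $\E h^2\le\sigma^2$ and $|h|=O(n)$. Also, $f(G^*)$ depends only on the signal edges. For $S\subseteq N(x)$, write $\ell_S=\{\ell_y:y\in S\}$ and $\rho_x(S)=\rho_x^{\ell_x,\ell_S}(W_x+M_{\ell_x})$. Let $S_x$ be the set of neighbors of $x$ in $E'$. Applying \eqref{eq:tilt} to the $k$ independent pairs of a source and a user turns \eqref{eq:signal} into
\begin{equation}\label{eq:main}
\E[h\Lambda(\ell)]\ge1-O(\sigma/m)-O(n\delta),\qquad
\Lambda(\ell)=\sum_{E'\subseteq E}(-1)^{|E\setminus E'|}\prod_x\rho_x(S_x).
\end{equation}

\head{Step 3: Completing the Stars.}An \emph{own factor} at $x$ has the form $\rho_x(S)-\bar\rho_x(\ell_x,\ell_S)$. A \emph{star factor} at $x$, of type $(x,S)$, has the form
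\begin{equation}\label{eq:star}
\prod_{z\in\{x\}\cup S}\bar\rho_{\alpha_z}(\ell_z,s_z)-1.
\end{equation}
Here $\emptyset\ne S\subseteq N(x)$, the sources $\alpha_z$ are distinct, $s_x=\ell_S$, and $s_y=\{\ell_x\}$ for $y\in S$. Both kinds depend on $\ell$ only through its coordinates in $N[x]$.

\begin{lemma}\label{lem:expand}
$\Lambda(\ell)$ is a sum of $O(1)$ terms $\Phi_0(\ell)\prod_{x\in C}\Phi_x(\ell)$. In each term, $C$ is a vertex cover, $\Phi_x$ is an own or star factor at $x$, and $\Phi_0$ is a bounded function of sources. No source occurs in two of these factors.
\end{lemma}
\begin{proof}
Put $u=\bar\rho_x(\ell_x,\ell_S)$, $t_{xy}=\bar\rho_{(x,y)}(\ell_x,\{\ell_y\})$, and $t'_{xy}=\bar\rho_{(x,y)'}(\ell_y,\{\ell_x\})$. Let $t_S$ and $t'_S$ be the products of $t_{xy}$ and $t'_{xy}$ over $y\in S$. For any order on $S$,
\begin{equation}\label{eq:identity}
\rho_x(S)=t_S+(\rho_x(S)-u)+t_S(ut'_S-1)-u\sum_{y\in S}(t_{xy}t'_{xy}-1)\prod_{z\in S,\,z<y}t_{xz}t'_{xz},
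\end{equation}
because the last sum telescopes to $t_St'_S-1$. If $S=\emptyset$, only $t_S=1$ remains. Otherwise, each summand except $t_S$ is an own or star factor at $x$ times a bounded function of other sources. The identities for different $x$ use disjoint sources.

Substitute \eqref{eq:identity} into $\Lambda$ and multiply out. Let $U$ be the set of vertices at which a summand other than $t_S$ is chosen. Fix $U$, the edges of $E'$ that meet $U$, and the summands chosen in $U$. The signed sum over the remaining edges produces
\[
\prod_{xy\in E:\ x,y\notin U}(t_{xy}t_{yx}-1).
\]
Regard each of these as a star factor at one of its endpoints. The vertices that now have an own or star factor form a vertex cover $C$. Keep one factor at each of them, and absorb everything else into $\Phi_0$.
\end{proof}

Fix one term. In each star factor $\Phi_x$, replace the $1$ in \eqref{eq:star} by $\prod_z\bar\kappa_{\alpha_z}(\ell_z,s_z)$. By \eqref{eq:tilt}, this changes the contribution of the term to \eqref{eq:main} by $O(n\delta)$. We will prove that, after this change,
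\begin{equation}\label{eq:goal}
\Big(\E\Big[h\,\Phi_0(\ell)\prod_{x\in C}\Phi_x(\ell)\Big]\Big)^2=O\big(\sigma^2m^{-\min\{2,\tau(C)\}}\big).
\end{equation}
Then \eqref{eq:main} gives $1\le O(\sigma m^{-\theta(F)/2})+O(n\delta)$, which proves the theorem for small $c$.

\head{Step 4: Using the Decoys.}In this step, condition on $\omega$, the orderings, and the signal edges. Assign to a star factor of type $(x,S)$ the decoy batch $(x,S)$, with placements $\ell^1,\dots,\ell^m$. Different factors receive different batches. Let $Y_x$ be the sum of all messages from this batch and from the sources of the factor. View $\Phi_x(\ell)$ as a vector in the $L^2$ space of those sources, and define the positive operator
\[
A_x=\sum_{t=1}^m\Phi_x(\ell^t)\otimes\Phi_x(\ell^t).
\]
We use the least squares identity
\begin{equation}\label{eq:ridge}
\ip{\psi}{(I+A_x)^{-1}\psi}=\min_{\beta\in\mathbb R^m}\Big\|\psi-\sum_t\beta_t\Phi_x(\ell^t)\Big\|^2+\sum_t\beta_t^2 .
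\end{equation}

\begin{lemma}\label{lem:decoy}
Every $\psi$ in this space satisfies $\|\E[\psi\mid Y_x]\|^2=O(\ip{\psi}{(I+A_x)^{-1}\psi})$.
\end{lemma}
\begin{proof}
For the placement $\ell^t$, let $s_z$ be the lists in \eqref{eq:star}, and put $Q_z=W_{\alpha_z}+M_{\ell^t_z}$. Define
\[
\xi_t=\begin{cases}
\phantom{-}2\prod_z\rho_{\alpha_z}^{\ell^t_z,s_z}(Q_z)&\text{if the $t$-th decoy star is absent},\\[2pt]
-2\prod_z\kappa_{\alpha_z}^{\ell^t_z,s_z}(Q_z)&\text{if it is present}.
\end{cases}
\]
The sum $Y_x$ equals $\sum_zQ_z$ plus independent messages. So the identity in \eqref{eq:tilt} gives $\E[\xi_t\mid Y_x]=0$. Given the sources, the $\xi_t$ are independent and bounded, with means $\Phi_x(\ell^t)$. For any $\beta$, we thus have
\[
\|\E[\psi\mid Y_x]\|^2\le\Big\|\psi-\sum_t\beta_t\xi_t\Big\|^2=\Big\|\psi-\sum_t\beta_t\Phi_x(\ell^t)\Big\|^2+O\Big(\sum_t\beta_t^2\Big).
\]
Now apply \eqref{eq:ridge}.
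\end{proof}

For a star factor, define $K_x(\ell,\ell')=\ip{\Phi_x(\ell)}{(I+A_x)^{-1}\Phi_x(\ell')}$. For an own factor, and for $x=0$, define $K_x(\ell,\ell')=\ip{\Phi_x(\ell)}{\Phi_x(\ell')}$. Own factors are always evaluated with messages for empty lists, so all kernels are defined for all placements.

The sources and decoys of a star factor are independent of everything else, and $h$ depends on them only through $Y_x$. Hence we may replace each star factor in \eqref{eq:goal} by $\E[\Phi_x(\ell)\mid Y_x]$. Average over $\ell$ and apply the Cauchy--Schwarz inequality. By independence, this produces the entrywise product of the Gram matrices of the factors. By Lemma~\ref{lem:decoy} and the Schur product theorem, the left side of \eqref{eq:goal} is $O(\sigma^2\,\E J)$, where
\[
J=\E_{\ell,\ell'\in\mathcal T}\Big[K_0(\ell,\ell')\prod_{x\in C}K_x(\ell,\ell')\Big].
\]

From here on, fix $\omega$, so that only the orderings are random. The kernels have the following properties.
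\begin{itemize}
\item Each is a Gram matrix of vectors of norm $O(1)$. For $x\in C$, the kernel $K_x$ depends only on coordinates in $N[x]$.
\item The kernel of a star factor depends on the orderings only through its decoy batch. The other kernels do not depend on them.
\item The kernel of an own factor vanishes unless $\ell_x=\ell'_x$. Indeed, given $W_x$, own factors of different users are independent and centered.
\end{itemize}

\head{Step 5: Two Kernel Estimates.}The first uses a leave-one-out argument from the analysis of ridge regression; see \cite{MR}.

\begin{lemma}\label{lem:square}
Let $C'\subseteq C$ and $\eta_x\in[0,1]$. Let $\mathcal D$ be a product of subsets of the classes. Suppose that each subset consists of the users in a fixed nonempty set of batches, none assigned to a factor in $C'$. Then
\[
\E\prod_{x\in C'}\big(\E_{\ell,\ell'\in\mathcal D}K_x^2\big)^{\eta_x}=O\big(m^{-\sum_{x\in C'}\eta_x}\big).
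\]
\end{lemma}
\begin{proof}
For an own factor, the inner mean is always $O(1/m)$. Reveal the decoy batches of the star factors in $C'$ one at a time. Let $X_x$ be the mean of $K_x^2$ over pairs of placements that avoid the batches revealed up to and including that of $x$. Since $\mathcal D$ is a constant fraction of these placements, $\E_{\ell,\ell'\in\mathcal D}K_x^2=O(X_x)$. By Jensen's inequality and successive conditioning, it suffices to show that $X_x$ has mean $O(1/m)$ given the earlier batches.

Pairs $\ell,\ell'$ with a common coordinate contribute $O(1/m)$. For the other pairs, the placements $\ell',\ell^1,\dots,\ell^m$ are exchangeable given $\ell$. Write $\phi=\Phi_x(\ell)$, $\phi'=\Phi_x(\ell')$, and $A'=A_x+\phi'\otimes\phi'$. By the Sherman--Morrison formula,
\[
|K_x(\ell,\ell')|\le(1+\|\phi'\|^2)\,|\ip{\phi}{(I+A')^{-1}\phi'}|.
\]
By exchangeability,
\[
\E\ip{\phi}{(I+A')^{-1}\phi'}^2=\frac{\E\ip{\phi}{(I+A')^{-1}A'(I+A')^{-1}\phi}}{m+1}=O(1/m).\qedhere
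\]
\end{proof}

For a star factor at $x$, \emph{resampling $x$} means the following. In each class $V_y$ with $y\in N[x]$, uniformly reorder the $2m$ users who lie in the test batch or in the decoy batch of $x$. This preserves the law of the orderings and leaves all other kernels unchanged. Let $\mathcal D_x$ be the product of these sets of $2m$ users, and let $\mathcal T_x\subseteq\mathcal D_x$ be the product of their test parts. Averaging over the resampling, define
\[
\bar K_x(\ell,\ell')=4^{|N[x]|}\,\E\big[\mathbf1[\ell,\ell'\in\mathcal T_x]\,K_x(\ell,\ell')\big].
\]
Averaging $J$ over the resampling replaces $K_x$ by $\bar K_x$, and enlarges the range of the coordinates in $N[x]$ to $\mathcal D_x$. For an own factor, resampling does nothing, and we put $\mathcal D_x=\mathcal T_x$ and $\bar K_x=K_x$.

\begin{lemma}\label{lem:op}
As an integral operator for the uniform probability measure on $\mathcal D_x$, the kernel $\bar K_x$ has operator norm $O(1/m)$ and Hilbert--Schmidt norm $O(m^{-1/2})$.
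\end{lemma}
\begin{proof}
The operator is positive with trace $O(1)$, so the first claim implies the second. For an own factor, the kernel is bounded and is supported on at most a $1/m$ fraction of each row. This proves the claim.

For a star factor, we use Maurey's sampling method. Let $a$ be a function on $\mathcal D_x$ with $\E a^2=1$, and put $\Psi(\ell)=a(\ell)\Phi_x(\ell)$. Then
\[
\ip{a}{\bar K_xa}=\E\ip{\psi}{(I+A_x)^{-1}\psi},\qquad\psi=\E_{\ell\in\mathcal T_x}\Psi(\ell).
\]
Let $\tilde\ell^1,\dots,\tilde\ell^m$ be the placements of the test batch. Given the decoy placements, $\psi$ is the mean of $\frac1m\sum_t\Psi(\tilde\ell^t)$. Take $\beta_t=a(\ell^t)/m$ in \eqref{eq:ridge}. By Jensen's inequality,
\[
\ip{a}{\bar K_xa}\le\E\Big\|\frac1m\sum_t\big(\Psi(\tilde\ell^t)-\Psi(\ell^t)\big)\Big\|^2+\frac1m.
\]
Exchanging $\ell^t$ and $\tilde\ell^t$ preserves the law and negates only the $t$-th summand. So the cross terms vanish, and the right side is $O(1/m)$.
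\end{proof}

\head{Step 6: Putting It Together.}We use Finner's inequality \cite{Finner}. Suppose that nonnegative functions $\varphi_j$ depend on subsets of a family of independent variables. Suppose also that $\eta_j\ge0$, and that for each variable, the $\eta_j$ of the functions depending on it sum to at most one. Then $\E\prod_j\varphi_j^{\eta_j}\le\prod_j(\E\varphi_j)^{\eta_j}$. Our variables are the pairs $(\ell_y,\ell'_y)$.

We also use the following fact. If some coordinates of $\ell$ and $\ell'$ are fixed, an entrywise product of our kernels has the form $\ip{r(\ell)}{r'(\ell')}$ with bounded vectors. So it has trace norm $O(1)$ as an operator in the remaining coordinates.

Let $\eta$ be an optimal solution of \eqref{eq:dual}. There are three cases.

\emph{Case 1: $N[x]\cap N[x']=\emptyset$ for some $x,x'\in C$.} Resample $x$ and $x'$ independently; they involve different classes. Fix the coordinates outside $N[x]\cup N[x']$. By Lemma~\ref{lem:op}, $\bar K_x\otimes\bar K_{x'}$ has operator norm $O(m^{-2})$. The product of the other kernels has trace norm $O(1)$. Hence $\E J=O(m^{-2})$.

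\emph{Case 2: all $\eta_x\le1/2$.} The kernels are bounded, so $|K_x|=O((K_x^2)^{\eta_x})$. Finner's inequality and Lemma~\ref{lem:square} give $\E J=O(m^{-\tau(C)})$.

\emph{Case 3: the sets $N[x]$ intersect pairwise, and $a:=\eta_{x_1}>1/2$ for some $x_1$.} Resample $x_1$. Let $C'=C\setminus\{x_1\}$ and $L=K_0\prod_{x\in C'}K_x$. Let $z$ denote the coordinates of $\ell,\ell'$ outside $N[x_1]$. In the next two displays, expectations are over $\ell,\ell'$ in the enlarged box. Lemma~\ref{lem:op} gives
\[
|\E[\bar K_{x_1}L\mid z]|=O\big(\min\{m^{-1},\ m^{-1/2}\E[L^2\mid z]^{1/2}\}\big)=O\big(m^{-a}\,\E[L^2\mid z]^{1-a}\big),
\]
where the last step takes a geometric mean with weights $2a-1$ and $2-2a$.

Each $N[x]$ with $x\in C'$ meets $N[x_1]$, so $\eta_x\le1-a$. If $a=1$, then $\tau(C)=1$ and we are done. Otherwise, the weights $\eta_x/(1-a)$ are at most one, and they satisfy Finner's condition on the coordinates in $N[x_1]$. Therefore
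\[
\E[L^2\mid z]^{1-a}=O\Big(\prod_{x\in C'}\E[K_x^2\mid z]^{\eta_x}\Big).
\]
Average over $z$ using Finner's inequality again, and then over the orderings using Lemma~\ref{lem:square}. This gives $\E J=O(m^{-\tau(C)})$.

All three bounds are uniform in $\omega$. This proves \eqref{eq:goal} and the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:anygamma}}
\head{Part (1).}Choose a non-star pattern $F$ with $c_F(f)\ne0$. It has an edge $xy$, another edge $e_1$ at $x$, and another edge $e_2$ at $y$. Since $c_F(f)\ne0$, we can fix the presence of the other edges so that the third difference of $f$ in $e_1,xy,e_2$ is nonzero.

Take $m=\Theta(n)$ disjoint copies on at most $(1-\gamma)n$ users, and leave the other users isolated. In copy $t$, let independent uniform signs $a_t,b_t,a'_t$ determine the presence of $e_1,xy,e_2$. Put $\chi_t=a_tb_ta'_t$. Then $\E[\chi_tf(G)]$ is a nonzero constant $\beta$.

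Let $\hf^{t,x}$ be the output when the user in role $x$ of copy $t$ alone acts as if $b_t$ were flipped. Define $\hf^{t,y}$ likewise. Flipping $b_t$ exchanges their laws and negates $\chi_t$, so $\E[\chi_t(\hf^{t,x}+\hf^{t,y})]=0$. Hence, for one of the endpoints, say $x$,
\[
\Big|\sum_t\E[\chi_t(\hf^{t,x}-f(G))]\Big|\ge m|\beta|.
\]
Use the isolated users as a single source. As in \eqref{eq:tilt}, the sum equals $\E[(\hf-f(G))\sum_t\chi_t\rho_t]+O(mn\delta)$ for truncated likelihood ratios $\rho_t\in[0,e^\eps]$. These depend only on $\omega$, the source, and the lists and messages of users in role $x$. They are therefore jointly independent of the signs $a'_t$, even together with the other signs. So $\E(\sum_t\chi_t\rho_t)^2=O(m)$, and $m|\beta|\le O(\sigma\sqrt m)+O(mn\delta)$. For small $c$, this gives $\sigma^2=\Omega(n)$.

\head{Part (2).}Let $e_1,e_2$ be the far edges. Fix the presence of the other edges so that the second difference of $f$ in $e_1,e_2$ is nonzero. Let the \emph{left part} of $F$ consist of the endpoints of $e_1$ and their neighbors. The remaining \emph{right part} contains the endpoints of $e_2$ and their neighbors.

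Take an even number $m=\Theta(n)$ of copies of each part, on at most $(1-\gamma)n$ users. For a uniform permutation $\pi$, join left copy $i$ to right copy $\pi(i)$. Let signs $a_i$ and $a'_l$ determine the presence of $e_1$ in left copy $i$ and of $e_2$ in right copy $l$. Then $f(G)$ is a fixed affine function of the signs plus $\beta\sum_ia_ia'_{\pi(i)}$, where $\beta\ne0$. Let $H$ consist of all users except the endpoints of the copies of $e_1$ and $e_2$. The lists in $H$ depend only on $\pi$, and the other lists depend only on the signs.

In distribution $\mathcal P_j$, choose a uniform set $I$ of $j$ left copies. Draw the signs uniformly subject to $a_i=a'_{\pi(i)}$ for $i\in I$. Call the copies outside $I$ and $\pi(I)$ \emph{free}. The mean of $f$ changes by $\beta$ from $\mathcal P_j$ to $\mathcal P_{j+1}$. Adding $i$ to $I$ multiplies the density by $1+a_ia'_{\pi(i)}$. So for some $j<m/2$ and a uniform free $i$,
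\[
\big|\E_{\mathcal P_j}[\hf\,a_ia'_{\pi(i)}]\big|\ge|\beta|-4\sigma/m.
\]
Fix $I$, $\pi|_I$, and the signs of the non-free copies so that this inequality still holds. Put $h=\hf-\E f(G)$. Then $\E h^2=O(\sigma^2+m)$.

For free $i$ and $l$, let $D_{il}=\E[ha_ia'_l\mid\omega,\sum_{v\in H}M_v]$. Conditioning on $\pi$ as well does not change this function. By Bessel's inequality, $\E\sum_{i,l}D_{il}^2\le\E h^2$.

Now exchange $\pi(i)$ with a uniform free right copy. This changes $O(1)$ edges, and deleting before inserting keeps the graph in $\Gd$. The new permutation has the same law as $\pi$. The old value of $\pi(i)$ is uniform among the free copies, independently of $i$ and of the new permutation. By group privacy, for independent uniform free $i$ and $l$,
\[
|\beta|-\frac{4\sigma}m\le\E|D_{i,\pi(i)}|\le O(\E|D_{il}|)+O(n\delta)=O\Big(\frac{\sigma+\sqrt m}m\Big)+O(n\delta).
\]
For small $c$, we conclude that $\sigma^2=\Omega(n^2)$. \qed

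\end{document}
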